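# Sharp degree-free bounds on the grid size in convex underestimation of signomial functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signomial functions are commonly relaxed by underestimators that are convex on each cell of a grid. In this paper, the worst-case size of the grid is determined up to absolute constants, when the error may be a fraction $\varepsilon$ of the range of the function on a positive box. Suppose that there are $n$ variables and that $x_i$ occurs in $T_i$ terms. Then $O(T_i\ln(n+1)/\varepsilon)$ grid points suffice for $x_i$, whatever the powers, coefficients and variable bounds are. For polynomials of any degree, and for all signomials when the ratios of the upper to the lower bounds are bounded, $O(T_i\ln(n+1)/\sqrt\varepsilon)$ points suffice. Neither order can be improved, even with convex envelopes. The proof rests on a new Bernstein inequality for multivariate exponential sums. The inequality also gives a convex reformulation with one transformation per variable, for which the same bounds hold with $\varepsilon/n$ in place of $\varepsilon$.

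**Keywords:** signomial functions; convex underestimators; single variable transformations; piecewise linear approximation; Bernstein inequality; fewnomials

**AMS Subject Classification:** 90C26; 90C30; 41A17

## 1. Introduction

A nonconvex signomial can be relaxed by transforming its variables one at a time and interpolating the inverse transformations on a grid. Lundell and Westerlund [13] compared the exponential transformation (ET) and the power transformations (PTs) used for this purpose. They proved that the ET is tighter than the negative PT, and illustrated how accuracy is paid for with grid points. Behind such comparisons lies a basic question: how many grid points does a signomial need, if the best possible underestimators are used?

Further relaxations of individual terms are given in [6,10], and error bounds for a single monomial in [1]. The αBB underestimator [2], its spline version [14] and the reformulation in [12] treat a function as a whole, with a grid governed by bounds on the Hessian matrix. The linear programs in [3] grow with the degree, and their error is measured against the sum of the absolute coefficients. The closest results appear to be those of Kroó [8,9]. He discretizes the uniform norm of $T$-term exponential sums with order $T/\sqrt\varepsilon$ points per dimension, up to dimension-dependent constants and logarithmic factors involving the size and separation of the exponents.

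Here it is shown that, as in Khovanskii's theory of fewnomials [7], the powers can be removed from the bound altogether. Let the permitted error be $\varepsilon$ times the range of the function on a positive box. A variable occurring in $T$ terms of a signomial in $n$ variables then needs, in the worst case and for small $\varepsilon$, of the order
$$
\frac{T\ln(n+1)}{\sqrt\varepsilon}\quad\text{(polynomials)},\qquad \frac{T\ln(n+1)}{\varepsilon}\quad\text{(arbitrary real powers)}
$$
grid points. The upper bounds hold on every such box and allow arbitrary cancellation between the terms. The main difficulty is to obtain the logarithm of $n$, since adding up univariate estimates loses a power of $n$.

Section 2 introduces the setting and shows that termwise techniques satisfy no such bounds. The derivative estimates are proved in Section 3, and the underestimators are constructed in Section 4. Matching lower bounds follow in Section 5, and Section 6 concludes.

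## 2. Piecewise underestimation of signomial functions

Consider a signomial with real coefficients and powers,
$$
f(\boldsymbol x)=c_0+\sum_{j=1}^Jc_j\prod_{i=1}^nx_i^{p_{ji}},\qquad \boldsymbol x\in B=\prod_{i=1}^n[\underline x_i,\overline x_i],\quad 0<\underline x_i<\overline x_i. \tag{1}
$$
Let $T_i\ge1$ be the number of indices $j$ with $p_{ji}\ne0$, and put
$$
L_i=\ln(\overline x_i/\underline x_i),\qquad \operatorname{osc}f=\max_Bf-\min_Bf .
$$
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 2.1 *Grids and underestimation errors*

DEFINITION 2.1 *A grid divides each $[\underline x_i,\overline x_i]$ into $N_i$ closed intervals, whose products are called cells. The grid admits the error $e$ for $f$ if on every cell there is a convex function $\check f$ with $f-e\le\check f\le f$.*

The transformation technique writes $f(\boldsymbol x)=F(\boldsymbol x,\boldsymbol X)$, where $F$ is convex and each component of $\boldsymbol X$ is a function of one variable. It then replaces $\boldsymbol X$ by its piecewise linear interpolant $\hat{\boldsymbol X}$. Since $\hat{\boldsymbol X}$ is affine on each cell, Definition 2.1 covers the ET and the PTs. It also covers αBB underestimators and convex envelopes on the cells.

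### 2.2 *Two illustrative examples*

A technique is called termwise if it adds up convex underestimators of the individual terms. If a term has second derivative at most $-b$ on a subinterval of length $h$ of a cell, the error of any termwise technique is at least $bh^2/8$.

*Example 2.2* Let $f(x)=x^k-x^{k+1}$ on $[1/2,1]$, with $k\ge2$, so that $\operatorname{osc}f\le1/k$. On $[1-1/k,1]$, the second term has second derivative at most $-k^2/\mathrm e$. A termwise technique with error $\varepsilon\operatorname{osc}f$ therefore needs $N\ge\sqrt{k/(8\mathrm e\varepsilon)}$ intervals. Since $f''(1)=-2k$, the αBB underestimator with a single value of $\alpha$ needs $N\ge k/(4\sqrt\varepsilon)$. Both numbers are unbounded, although there are only two terms.

*Example 2.3* Let $f(x)=(2x-3)^T$ on $[1,2]$, with $T\ge3$. The term of degree $T-1$ has second derivative at most $-2^{T+3}$, while $\operatorname{osc}f\le2$. A termwise technique thus needs $N\ge\sqrt{2^{T-1}/\varepsilon}$, which is exponential in the number of terms.

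## 3. Derivative bounds for exponential sums

The substitution $x_i=\mathrm e^{t_i}$ turns a signomial into an exponential sum. For a univariate sum $g$ with $T$ nonconstant terms and $|g|\le1$ on an interval, Borwein and Erdélyi [4] proved that $|g'|\le(2T-1)/d$ at distance $d$ from the nearest endpoint. This bound is not integrable. What is needed here is a bound whose integral is finite and does not depend on the exponents.

### 3.1 *Univariate sums*

Let
$$
g(t)=c_0+\sum_{j\in E}c_j\mathrm e^{\lambda_jt},\qquad |E|\le T,\quad T\ge1,
$$
have real coefficients and exponents, and suppose that $|g|\le1$ on $[0,\ell]$. Fix $a\ge100T/\ell$ and define, for $r>0$,
$$
\mu_j=\max\{a,|\lambda_j|\},\qquad u_j(r)=\frac{\sqrt{r\mu_j}}{r+\mu_j},\qquad U(r)=\sum_{j\in E}u_j(r). \tag{2}
$$
Note that $u_j\le1/2$ and that $u_j(r)/\sqrt r$ is decreasing. Merging terms only decreases $U$, so in the proofs the $\lambda_j$ are taken to be distinct and nonzero. Put
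$$
H_0(z)=c_0+\sum_j\frac{c_jz}{z-\lambda_j},\qquad H_1(z)=c_0+\sum_j\frac{c_j\mathrm e^{\lambda_j\ell}z}{z-\lambda_j}.
$$
These functions are estimated by Blaschke products, and $g$ is recovered from them by contour integrals. Both are classical tools for exponential sums; see, e.g., Newman [15].

LEMMA 3.1 *There is an absolute constant $K_0\ge128$ such that*
$$
|H_0(z)|,\ |H_1(z)|\le2\mathrm e^{K_0U(|z|)}
$$
*whenever $|z|\ge a$ and $|\operatorname{Re}z|=|\operatorname{Im}z|$. For every $s\ge a$, the same bound holds on some circle $|z|=r$ with $s<r<2s$ that avoids all $\lambda_j$. Such a radius is called good.*

*Proof* Let $\xi=\pm\mathrm e^{\mathrm i\pi/4}$ and let $H$ be either function. Denote by $A$ the supremum of $|H|$ on the ray $\{r\xi:r\ge a\}$. The map $w=\sqrt{a-z/\xi}$ sends the complement of this ray onto the right half-plane. If $w_j$ is the image of $\lambda_j$, the maximum principle gives
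$$
|H(z)|\le A\prod_j\left|\frac{w+\overline{w_j}}{w-w_j}\right| .
$$
For $|z|=r\ge a$, we have $|w|^2\le2r$, $|w_j|^2\le2\mu_j$ and $|w^2-w_j^2|=|z-\lambda_j|$. Hence
$$
\left|\frac{w+\overline{w_j}}{w-w_j}\right|^2=1+\frac{4\operatorname{Re}w\operatorname{Re}w_j}{|w-w_j|^2}\le1+\frac{32\sqrt{r\mu_j}\,(r+\mu_j)}{|z-\lambda_j|^2}.
$$
Since $r+\mu_j\le2\max\{r,|\lambda_j|\}$, it follows that
$$
|H(z)|\le A\prod_j\bigl(1+128u_j(r)q_j^2\bigr)^{1/2},\qquad q_j=\frac{\max\{r,|\lambda_j|\}}{|z-\lambda_j|}. \tag{3}
$$
If $|\operatorname{Re}z|=|\operatorname{Im}z|$, then $q_j^2\le2$, and the product is at most $\mathrm e^{128U(r)}\le\mathrm e^{64T}$.

Let $A_0$ be the value of $A$ for $H_0$ and $\xi=\mathrm e^{\mathrm i\pi/4}$, and $A_1$ its value for $H_1$ and $\xi=-\mathrm e^{\mathrm i\pi/4}$. Both are finite. In the identity
$$
z\int_0^\ell g(\tau)\mathrm e^{-z\tau}\,\mathrm d\tau=H_0(z)-\mathrm e^{-z\ell}H_1(z),
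$$
the left-hand side has modulus at most $\sqrt2$ on the first ray. After multiplication by $\mathrm e^{z\ell}$, the same is true on the second ray. As $a\ell/\sqrt2\ge70T$, we obtain
$$
A_0\le\sqrt2+\mathrm e^{-6T}A_1,\qquad A_1\le\sqrt2+\mathrm e^{-6T}A_0 .
$$
Thus $A_0,A_1\le2$, which proves the first claim.

On the circle $|z|=r$, we have $q_j\le\bar q_j(r):=\max\{r,|\lambda_j|\}/\bigl|r-|\lambda_j|\bigr|$. For a sufficiently large absolute $K_0$,
$$
\int_s^{2s}\tfrac12\ln\bigl(1+128u_j\bar q_j^2\bigr)\,\mathrm dr\le K_0\int_s^{2s}u_j\,\mathrm dr .
$$
Indeed, if $|\lambda_j|\notin[s/2,4s]$, then $\bar q_j\le2$. Otherwise $u_j\ge2/5$ on $[s,2s]$, and the left-hand side is at most $Cs$ because $\bar q_j\le4s/\bigl|r-|\lambda_j|\bigr|$. Summing over $j$ shows that the product in (3) is at most $\mathrm e^{K_0U(r)}$ for a set of radii of positive measure. ■

LEMMA 3.2 *Let $K=5K_0$, $0<t<\ell$ and $d=\min\{t,\ell-t\}$. If $s\ge a$ and $KU(s)\le sd$, then*

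(i) $|g'(t)|\le Cs$;

(ii) $|g(\zeta)|\le C\mathrm e^{3sd}$ *for all complex $\zeta$ with $|\zeta-t|\le d/4$;*

(iii) $|g'(t)|\le Cd^{-1}\mathrm e^{-pd/8}$, *provided that all nonzero $\lambda_j$ satisfy $|\lambda_j|\ge p\ge2s$.*

*Proof* By reflection, assume that $t=d$. Since $U(r)/r$ is nonincreasing, $K_0U(r)\le rd/5$ for all $r\ge s$. Choose a good radius $r_1\in(s,2s)$. Write $g=g_1+g_2$, where $g_2$ consists of the terms with $|\lambda_j|>r_1$. Let $|\zeta-t|\le d/4$.

Suppose that $g_2\ne0$, and let $\Lambda$ be the smallest modulus of its exponents. From $U(\Lambda)\ge1/2$ and $U(s)\ge\frac12\sqrt{s/\Lambda}$, we get
$$
\Lambda d\ge2,\qquad 1/(\Lambda d^2)\le s. \tag{4}
$$
There is a good radius $r_2$ with $\max\{r_1,\Lambda/2\}\le r_2<\Lambda$; if $\Lambda\le2r_1$, take $r_2=r_1$.

The terms of $g_2(\zeta)$ with negative exponents are the residues of $H_0(z)\mathrm e^{z\zeta}/z$ in the region $|z|\ge r_2$, $\operatorname{Re}z\le-|\operatorname{Im}z|$. Those with positive exponents are the residues of $H_1(z)\mathrm e^{z(\zeta-\ell)}/z$ in the opposite region. In both regions the exponential factor has modulus at most $\mathrm e^{-0.45|z|d}$, since $1/\sqrt2-1/4>0.45$. By Lemma 3.1, the integrands are at most $2\mathrm e^{-|z|d/4}/|z|$ on the boundaries. Integration along the boundaries, followed by Cauchy's estimate and (4), gives
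$$
|g_2(\zeta)|\le C\mathrm e^{-\Lambda d/8},\qquad |g_2'(t)|\le Cd^{-1}\mathrm e^{-\Lambda d/8}\le Cs. \tag{5}
$$
This proves (iii), since $g_1$ is constant in that case.

For the other part,
$$
g_1(\zeta)=\frac1{2\pi\mathrm i}\oint_{|z|=r_1}H_0(z)\mathrm e^{z\zeta}\frac{\mathrm dz}z,
$$
so $|g_1(\zeta)|\le2\mathrm e^{3sd}$ and $|g_1'(t)|\le4s\mathrm e^{3sd}$. This proves (ii), and also (i) when $sd\le1$.

Let $sd>1$. By (5), $|g_1|\le C$ on the real diameter of the disc $|\zeta-t|\le d/4$. In the upper unit half-disc, the harmonic measure of the arc at $z$ is $\frac2\pi\arg\frac{1+z}{1-z}\le4|z|/\pi$. Applying the maximum principle to $\ln|g_1|$ in each half of our disc, we obtain $|g_1(\zeta)|\le C\mathrm e^{12/\pi}$ for $|\zeta-t|\le1/(4s)$. Cauchy's estimate now gives $|g_1'(t)|\le Cs$. ■

COROLLARY 3.3 *A real exponential sum $h$ with at most $m\ge1$ terms satisfies*
$$
|h(\mathrm i)|\le\mathrm e^{Cm}\int_{-5}^5|h(\tau)|\,\mathrm d\tau .
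$$

*Proof* Lemma 3.2(ii) on $[-4,4]$, with $a=s=Km$, gives $|h(\mathrm i)|\le\mathrm e^{Cm}\max_{[-4,4]}|h|$. The pointwise Nikolskii inequality of Borwein and Erdélyi [5, Theorem 2] states that
$$
|h(y)|\le\frac{Cm}{\min\{y-\alpha,\beta-y\}}\int_\alpha^\beta|h|,\qquad\alpha<y<\beta .
$$
Apply it with $[\alpha,\beta]=[-5,5]$. ■

### 3.2 *Multivariate sums*

Let $D=\prod_i[0,L_i]$ and $d_i(\boldsymbol t)=\min\{t_i,L_i-t_i\}$, and let $\|\cdot\|$ denote the maximum norm on $D$. Consider
$$
g(\boldsymbol t)=c_0+\sum_jc_j\mathrm e^{\langle\boldsymbol\lambda_j,\boldsymbol t\rangle}, \tag{6}
$$
where $\lambda_{ji}\ne0$ for exactly $T_i$ indices $j$.

For a fixed variable $i$, form the functions $u_j$ in (2) from these $T_i$ exponents, with $a=200T_i/L_i$, and put
$$
W(r)=\sum_j\min\{1,nu_j(r)\}.
$$
The ratio $W(r)/r$ decreases strictly from $\infty$ to $0$. Hence the equation $2KW(r)=nrd$ has a unique solution $r(d)$ for each $d>0$. Define
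$$
\beta_i(d)=n\,r(d)+\min\{na,\ T_i/d\}. \tag{7}
$$
This function is decreasing, and
$$
\beta_i(d/2)\le4\beta_i(d),\qquad\beta_i(d)\le CT_i/d,\qquad\int_0^{L_i/2}\beta_i\le CT_i\ln(n+1). \tag{8}
$$
The first inequality follows from $W(4r)\le2W(r)$, and the second from $W\le T_i$. For the third, a decreasing bijection of $(0,\infty)$ has the same integral as its inverse. Since $u_j(r)\le\min\{r/\mu_j,\mu_j/r\}^{1/2}$, the integral of $n\,r(d)$ is therefore at most
$$
2K\int_0^\infty W(r)\frac{\mathrm dr}r\le2KT_i(4\ln n+4).
$$
The last term of (7) contributes $T_i(1+\ln(100n))$.

The next lemma says that, where $d\beta_i(d)$ is small, the $i$th partial derivative is close to a sum with few terms.

LEMMA 3.4 *Let $\|g\|\le1$ and let $\boldsymbol t$ be an interior point of $D$. Write $d_i=d_i(\boldsymbol t)$, $\beta_i=\beta_i(d_i)$ and $m_i=d_i\beta_i$. For each $i$, there is a real exponential sum $h_i$ in $n$ variables with at most $m_i$ terms (so $h_i=0$ if $m_i<1$) such that*
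$$
|\partial_ig-h_i|\le C\beta_i/n\quad\text{on}\quad Q=\{\boldsymbol t':|t_l'-t_l|\le d_l/2\ \text{ for all }l\}.
$$

*Proof* If $m_i\ge T_i$, take $h_i=\partial_ig$. Otherwise the minimum in (7) equals $na$, so $s:=\beta_i/n=r(d_i)+a$ and $2KW(s)\le nsd_i=m_i$. Among the indices with $\lambda_{ji}\ne0$, let $E$ consist of those with $nu_j(s)<1$. At most $W(s)\le m_i$ of these indices lie outside $E$, and
$$
K\sum_{j\in E}u_j(s)\le KW(s)/n\le sd_i/2 .
$$
The interval $I=[d_i/2,L_i-d_i/2]$ has length at least $L_i/2$, and $t_i$ has distance $d_i/2$ from its nearest endpoint. By Lemma 3.2(i), differentiation at $t_i$ is a functional of norm at most $Cs$ on the subspace of $C(I)$ spanned by $1$ and $\mathrm e^{\lambda_{ji}\tau}$, $j\in E$. By the Hahn–Banach theorem, it is represented by a signed measure $\nu$ on $I$ of total variation at most $Cs$. Put
$$
h_i(\boldsymbol t')=\partial_ig(\boldsymbol t')-\int_Ig\bigl(\boldsymbol t'+(\tau-t_i)\boldsymbol e_i\bigr)\,\mathrm d\nu(\tau).
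$$
This operation multiplies the $j$th term of $g$ by $\lambda_{ji}-\int\mathrm e^{\lambda_{ji}(\tau-t_i)}\mathrm d\nu(\tau)$. The multiplier vanishes for $j\in E$ and for all terms not containing $t_i$. For $\boldsymbol t'\in Q$, the integral uses only points of $D$, so its modulus is at most $Cs$. ■

The approximations for the different variables are now combined along a single curve.

LEMMA 3.5 *Every sum (6) satisfies, at every interior point of $D$,*
$$
\sum_{i=1}^n\frac{|\partial_ig(\boldsymbol t)|}{\beta_i(d_i(\boldsymbol t))}\le C\|g\|. \tag{9}
$$

*Proof* Let $\|g\|\le1$, and let $A$ be the supremum of the left-hand side. It is finite, since each $\beta_i$ is bounded below on $(0,L_i/2]$. Fix $\boldsymbol t$ and use the notation of Lemma 3.4. The variables with $m_i<1$ contribute at most $C$ to (9). Divide the others into the groups
$$
I_k=\{i:2^k\le m_i<2^{k+1}\},\qquad k=0,1,\ldots,
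$$
of which only finitely many are nonempty.

By (8) and Lemma 3.4, $\sum_i|h_i|/\beta_i\le4A+C$ on $Q$. Let $\boldsymbol z=\boldsymbol t'+\mathrm i\boldsymbol y$ satisfy $|z_l-t_l|\le d_l/12$ for all $l$. The segment $\boldsymbol t'+\tau\boldsymbol y$, $|\tau|\le5$, then lies in $Q$. Applying Corollary 3.3 to each $h_i$ on this segment and summing gives
$$
\sum_{i\in I_k}|h_i(\boldsymbol z)|/\beta_i\le\mathrm e^{C2^k}(A+1). \tag{10}
$$

Define
$$
\boldsymbol\gamma_k(\sigma)=\frac{2^k\sin(2^{-k}\sigma)}{24}\sum_{i\in I_k}\frac{\operatorname{sign}\partial_ig(\boldsymbol t)}{\beta_i}\,\boldsymbol e_i,\qquad G(\sigma)=g\Bigl(\boldsymbol t+\sum_k\boldsymbol\gamma_k(\sigma)\Bigr)-g(\boldsymbol t).
$$
For $|\operatorname{Im}\sigma|\le2^k$, the $i$th component $\gamma_{ki}(\sigma)$ has modulus at most $d_i/12$. In particular, $|G|\le2$ on the real line. Furthermore,
$$
24\,G'(0)=\sum_{i:\,m_i\ge1}|\partial_ig(\boldsymbol t)|/\beta_i. \tag{11}
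$$
Moving the groups one at a time, in order of decreasing $k$, we obtain
$$
G(\sigma)=\sum_k\sum_{i\in I_k}\gamma_{ki}(\sigma)\int_0^1\partial_ig\Bigl(\boldsymbol t+\sum_{l>k}\boldsymbol\gamma_l(\sigma)+\theta\boldsymbol\gamma_k(\sigma)\Bigr)\mathrm d\theta .
$$
Let $G_k$ be the $k$th summand with $\partial_ig$ replaced by $h_i$. For real $\sigma$, we have $|\gamma_{ki}(\sigma)|\le|\sigma|/\beta_i$, so Lemma 3.4 gives $|G-\sum_kG_k|\le C|\sigma|$. The entire functions $F_k(\sigma)=G_k(\sigma)(\sin\sigma)/\sigma$ therefore satisfy
$$
\Bigl|\sum_kF_k\Bigr|\le C\ \text{ on }\mathbb R,\qquad\Bigl|G'(0)-\sum_kF_k'(0)\Bigr|\le C. \tag{12}
$$
Because of the chosen order, $G_k$ involves only the curves $\boldsymbol\gamma_l$ with $l\ge k$. Hence (10) applies throughout the strip $|\operatorname{Im}\sigma|\le2^k$, where it gives $|F_k|\le\mathrm e^{C_12^k}(A+1)$ with an absolute constant $C_1$.

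We now use M. Riesz's interpolation formula with a remainder. For $\omega>0$, integrate $F_k(\sigma)/(\sigma^2\cos\omega\sigma)$ around the strip, truncated at $\operatorname{Re}\sigma=\pm N\pi/\omega$, and let the integer $N$ tend to infinity. On the horizontal sides, $|\cos\omega\sigma|\ge\sinh(\omega2^k)$. With $\sigma_q=(q+\frac12)\pi/\omega$, the residue theorem gives
$$
\biggl|F_k'(0)-\frac\omega{\pi^2}\sum_{q\in\mathbb Z}\frac{(-1)^qF_k(\sigma_q)}{(q+\frac12)^2}\biggr|\le\frac{\mathrm e^{C_12^k}}{\sinh(\omega2^k)}\,(A+1).
$$
Choose an absolute $\omega$ so large that the right-hand sides sum over $k\ge0$ to at most $(A+1)/48$. The nodes $\sigma_q$ are the same for all $k$, so (12) yields $G'(0)\le C+A/48$.

By (11), the left-hand side of (9) is at most $C+A/2$. Taking the supremum over $\boldsymbol t$ gives $A\le2C$. ■

THEOREM 3.6 *Given the powers $p_{ji}$ and the box $D$, there are positive nonincreasing functions $\rho_i$ on $(0,L_i/2]$, each with at most one discontinuity, such that*
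$$
\rho_i(d)\le CT_i/d,\qquad\int_0^{L_i/2}\rho_i\le CT_i\ln(n+1), \tag{13}
$$
*and the following holds. Put $|\boldsymbol v|_{\boldsymbol t}=\max_i\rho_i(d_i(\boldsymbol t))|v_i|$. For every $g=c_0+\sum_jc_j\mathrm e^{\langle\boldsymbol p_j,\boldsymbol t\rangle}$, the directional derivatives at interior points satisfy*
$$
|\partial_{\boldsymbol v}g(\boldsymbol t)|\le\|g\|\,|\boldsymbol v|_{\boldsymbol t},\qquad|\partial_{\boldsymbol v}\partial_{\boldsymbol w}g(\boldsymbol t)|\le\|g\|\,|\boldsymbol v|_{\boldsymbol t}|\boldsymbol w|_{\boldsymbol t}. \tag{14}
$$
*For each $i$ whose nonzero powers all satisfy $|p_{ji}|\ge1$, moreover,*
$$
\int_0^{L_i/2}\sqrt{\rho_i}\le CT_i\ln(n+1). \tag{15}
$$

*Proof* Construct the $\beta_i$ for the exponents $\boldsymbol\lambda_j=\boldsymbol p_j/2$.

Suppose that the nonzero powers of variable $i$ have modulus at least one. For $d=d_i(\boldsymbol t)\ge4KT_i$, apply Lemma 3.2(iii) with $a=s=KT_i/d$ and $p=1/2$. It shows that every sum (6) has $|\partial_ig|\le C\mathrm e^{-d/16}\|g\|$. For all such $i$ and $d$, replace $\beta_i(d)$ by $\min\{\beta_i(d),n\mathrm e^{-d/16}\}$. Inequality (9) remains valid with a larger constant $C_2$. Splitting the integral at $d_*=4KT_i+16\ln n$ gives
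$$
\int_0^{L_i/2}\sqrt{\beta_i}\le C\sqrt{T_id_*}+32\le CT_i\ln(n+1).
$$

Put $\rho_i=2C_2\beta_i$, so that (13) and (15) hold. For $g$ as in the theorem, the function $g((\boldsymbol t+\boldsymbol t')/2)$ has the form (6) in $\boldsymbol t$ for every $\boldsymbol t'\in D$. By (9), its derivative with respect to $\boldsymbol t$ in the direction $\boldsymbol v$ has modulus at most $\frac12\|g\||\boldsymbol v|_{\boldsymbol t}$. This derivative has the form (6) in $\boldsymbol t'$, so (9) can be applied again in the direction $\boldsymbol w$. Setting $\boldsymbol t'=\boldsymbol t$ gives both inequalities in (14). ■

## 4. Upper bounds on the number of grid points

After scaling the variables, assume that $\underline x_i=1$. Write $g(\boldsymbol t)=f(\mathrm e^{t_1},\ldots,\mathrm e^{t_n})$, and adjust $c_0$ so that $\|g\|=\frac12\operatorname{osc}f$. From now on, $\rho_i$ is regarded as a function of $t_i\in(0,L_i)$.

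DEFINITION 4.1 *Let $0<\delta\le1$. Divide each half of $[0,L_i]$ into a steep part, where $\rho_i>\delta$, and a flat part, where $\rho_i\le\delta$. Put*
$$
\kappa_i=(\rho_i+\sqrt{\rho_i})/\sqrt\delta\ \text{ on steep parts},\qquad\kappa_i=\rho_i/\delta\ \text{ on flat parts}.
$$
*Divide each part into the least number of intervals on which $\int\kappa_i\le1$. The images of these intervals under $x_i=\mathrm e^{t_i}$ form the $\delta$-grid.*

On every interval, $\rho_i$ is monotone. Steep intervals have length at most one, since $\kappa_i\ge1$ there. The number of intervals satisfies
$$
N_i\le4+\int_0^{L_i}\Bigl(\rho_i/\sqrt\delta+\min\bigl\{\rho_i/\delta,\ \sqrt{\rho_i/\delta}\bigr\}\Bigr)\mathrm dt_i. \tag{16}
$$

### 4.1 *Underestimation on the cells*

The main result of the paper is the following.

THEOREM 4.2 *Let the powers $p_{ji}$, the box $B$ and $0<\varepsilon\le1$ be given. There is a grid, independent of the coefficients, such that for every signomial (1) and every cell there is an affine function $\check f$ with*
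$$
f-\varepsilon\operatorname{osc}f\le\check f\le f
$$
*on the cell. For every $i$, this grid satisfies*

(i) $N_i\le CT_i\ln(n+1)/\varepsilon$;

(ii) $N_i\le C\bigl(T_i\ln(n+1)+\sqrt{T_iL_i}\bigr)/\sqrt\varepsilon$;

(iii) $N_i\le CT_i\ln(n+1)/\sqrt\varepsilon$, *if all nonzero powers of $x_i$ have modulus at least one, and in particular if they are integers.*

*Proof* Take the $\delta$-grid with $\delta=\varepsilon/5$. The three bounds follow from (16), (13) and (15). For (ii), note that (13) gives $\int\sqrt{\rho_i}\le C\sqrt{T_iL_i}$.

Consider a cell in the $\boldsymbol t$-variables, and let $\boldsymbol b$ be its vertex nearest to the centre of $D$. Let $\boldsymbol t$ be an interior point of the cell. Form $\boldsymbol t^*$ by replacing $t_i$ with $b_i$ whenever the $i$th interval is flat.

Join $\boldsymbol b$ to $\boldsymbol t^*$, and $\boldsymbol t^*$ to $\boldsymbol t$, by paths $\boldsymbol\tau(\theta)$, $0\le\theta\le1$, along which each coordinate moves monotonically with $\kappa_i|\dot\tau_i|$ constant. These paths are Lipschitz continuous, and $\kappa_i|\dot\tau_i|\le1$ almost everywhere.

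On the second path only flat coordinates move, so $|\dot{\boldsymbol\tau}|_{\boldsymbol\tau}\le\delta$. By (14),
$$
|g(\boldsymbol t)-g(\boldsymbol t^*)|\le\delta\|g\| .
$$

On the first path only steep coordinates move, and each $\rho_i$ is nondecreasing along it. Put $w_i=\mathrm e^{t_i^*-\tau_i}-1$. Then $|w_i|\le2|t_i^*-\tau_i|$, and at $\boldsymbol\tau(\theta)$ we have
$$
(\rho_i+\sqrt{\rho_i})|\dot\tau_i|\le\sqrt\delta,\qquad(\rho_i+\sqrt{\rho_i})|w_i|\le2\sqrt\delta .
$$
The function $R(\theta)=g(\boldsymbol\tau)+\sum_iw_i\partial_ig(\boldsymbol\tau)$ has the derivative
$$
R'=\sum_{i,l}w_i\dot\tau_l\,\partial_i\partial_lg-\sum_iw_i\dot\tau_i\,\partial_ig .
$$
By (14), each of the two sums has modulus at most $2\delta\|g\|$. Moreover, $R(1)=g(\boldsymbol t^*)$, while
$$
R(0)=g(\boldsymbol b)+\sum_{i\text{ steep}}\partial_ig(\boldsymbol b)\,(x_i\mathrm e^{-b_i}-1)
$$
is affine in $\boldsymbol x$. Thus $|f-R(0)|\le5\delta\|g\|=\frac\varepsilon2\operatorname{osc}f$, and by continuity this holds on the whole cell. Take $\check f=R(0)-\frac\varepsilon2\operatorname{osc}f$. ■

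### 4.2 *Underestimation by single variable transformations*

The affine functions in Theorem 4.2 differ from cell to cell. A compact reformulation is obtained by adding and subtracting a separable function. This form is taken from [12,14]; the choice of the separable function and the bound on the grid are new.

THEOREM 4.3 *Define $\phi_i$, up to an affine function, by*
$$
\phi_i''(x)=\frac{\rho_i(\ln x)^2+\rho_i(\ln x)}{x^2}.
$$
*Then $\phi_i$ extends continuously to $[\underline x_i,\overline x_i]$. For every signomial (1) and every $\Omega\ge\operatorname{osc}f$, the function*
$$
F(\boldsymbol x,\boldsymbol X)=f(\boldsymbol x)+\frac\Omega2\sum_i\bigl(\phi_i(x_i)-X_i\bigr)
$$
*is convex on $B\times\mathbb R^n$. If $0<\varepsilon\le1$ and $\hat X_i$ interpolates $\phi_i$ on the $(\varepsilon/n)$-grid, then*
$$
f(\boldsymbol x)-\varepsilon\Omega\le F(\boldsymbol x,\hat{\boldsymbol X})\le f(\boldsymbol x).
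$$
*This grid satisfies the bounds of Theorem 4.2 with $\varepsilon/n$ in place of $\varepsilon$.*

*Proof* Let $\delta=\varepsilon/n$ and omit the index $i$. On a grid interval $[\mathrm e^{t_-},\mathrm e^{t_+}]$, the interpolation error of the convex function $\phi$ is nonnegative and at most
$$
\int\min\{x-\mathrm e^{t_-},\mathrm e^{t_+}-x\}\,\phi''(x)\,\mathrm dx\le\int_{t_-}^{t_+}\min\{1,\,2(t-t_-),\,2(t_+-t)\}\,(\rho^2+\rho)\,\mathrm dt .
$$
On a flat interval, this is at most $2\int\rho\le2\delta$. On a steep interval, use that a positive monotone function $\psi$ satisfies $\min\{t-t_-,t_+-t\}\psi(t)\le\int\psi$. This gives the bound
$$
2\Bigl(\int\rho\Bigr)^2+2\Bigl(\int\sqrt\rho\Bigr)^2\le2\delta .
$$
The finiteness of these integrals also shows that $\phi$ has finite limits at the endpoints. Summing over the variables proves the error bound.

By (14), the second derivative of $f$ in the direction $(x_1v_1,\ldots,x_nv_n)$ is
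$$
\partial_{\boldsymbol v}^2g-\sum_iv_i^2\,\partial_ig\ \ge\ -\frac\Omega2\sum_i(\rho_i^2+\rho_i)v_i^2 .
$$
The functions $\phi_i$ compensate exactly for the right-hand side, so $F$ is convex. ■

The $\phi_i$ do not depend on the coefficients. If the list of terms in (1) includes those of all constraints in a mixed integer nonlinear problem, one transformation per variable therefore serves the whole problem. The interpolants can be modelled with $\sum_i\lceil\log_2N_i\rceil$ binary variables [16].

## 5. Comparisons with other underestimation techniques

The lower bounds below exhibit pairs of points that no single convex underestimator can serve. The same principle underlies the midpoint lemma in [11].

### 5.1 *Underestimators on grids*

All three bounds of Theorem 4.2 are sharp, even if the grid may depend on the coefficients and convex envelopes are used on the cells.

THEOREM 5.1 *There is an absolute constant $\varepsilon_0>0$ with the following property. For all $n\ge2$, $T\ge2$ and $L>0$, there is a signomial $f$ on $[\mathrm e^{-L},1]^n$ with at most $T$ nonconstant terms, which is a polynomial if $L=1$. For $0<\varepsilon\le\varepsilon_0$, every grid admitting the error $\varepsilon\operatorname{osc}f$ has an average $\bar N=\frac1n\sum_iN_i$ satisfying*

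(i) $\bar N\ge cT\ln(n+1)/\varepsilon$, *if $L\ge nT/\varepsilon$;*

(ii) $\bar N\ge c\bigl(T\ln(n+1)+\sqrt{TL}\bigr)/\sqrt\varepsilon$, *if $L\le T/\varepsilon$;*

(iii) $\bar N\ge cT\ln(n+1)/\sqrt\varepsilon$, *for every $L$.*

*Proof* Let $m=\lfloor T/2\rfloor$, $y=(x_1\cdots x_n)^{1/L}$ and
$$
f(\boldsymbol x)=\cos\bigl(2m\arcsin(y-\mathrm e^{-1/2})\bigr).
$$
This is a polynomial of degree $2m$ in $y$, and $\operatorname{osc}f\le2$. With $t_i=-L^{-1}\ln x_i\in[0,1]$, we have $f=P(\sum_it_i)$, where
$$
P(s)=\cos(2m\psi(s)),\qquad\psi(s)=\arcsin(\mathrm e^{-s}-\mathrm e^{-1/2}).
$$
Since $\psi(1/2)=0$ and $\psi'(1/2)\ne0$, there is an absolute $b\in(0,1/8]$ such that $P''\le-cT^2$ for $|s-1/2|\le2b/T$. As $P'(1/2)=0$, it follows that
$$
P''\le-cT^2,\qquad P'\le-cT\qquad\text{on }S=[\tfrac12+b/T,\ \tfrac12+2b/T].
$$
Let $s_0$ be the centre of $S$.

Let $k\le n/2$ be a power of two, and let $0<h\le b/T$. Suppose that $k$ of the variables $t_1,\ldots,t_{n-1}$ each have an open interval of length $h/k$ that is free of grid points and contained in $R_k=(1/(8k),1/(4k))$. Set the remaining variables among $t_1,\ldots,t_{n-1}$ to zero. Choose $t_n\in[0,1]$ so that $\sum_it_i=s_0$ when the $k$ variables are at the centres of their intervals.

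Placing all $k$ variables at their left endpoints, or all at their right endpoints, gives two points $\boldsymbol x^-$ and $\boldsymbol x^+$ of one cell. At these points, $\sum_it_i=s_0\mp h/2$. At their arithmetic mean, $\sum_it_i=s_0-\eta$, where
$$
\eta=\frac kL\ln\cosh\frac{Lh}{2k},\qquad c\min\{h,Lh^2/k\}\le\eta\le h/2 .
$$
Convexity of the underestimator on the cell now gives
$$
2\varepsilon\ge f\Bigl(\frac{\boldsymbol x^-+\boldsymbol x^+}2\Bigr)-\frac{f(\boldsymbol x^-)+f(\boldsymbol x^+)}2\ge c\bigl(T^2h^2+T\min\{h,Lh^2/k\}\bigr). \tag{17}
$$
Put
$$
M_k=\max\Bigl\{\frac T{\sqrt\varepsilon},\ \min\Bigl\{\frac T\varepsilon,\ \sqrt{\frac{TL}{k\varepsilon}}\Bigr\}\Bigr\},\qquad h=\frac{C_3}{M_k}.
$$
For a large absolute $C_3$, this choice contradicts (17). For a small enough $\varepsilon_0$, it satisfies $h\le b/T$.

Hence at least $n-k\ge n/2$ variables have no such free interval. Each of them has at least $\lfloor1/(8h)\rfloor\ge cM_k$ grid points in $R_k$. The sets $R_k$ are disjoint, so $\bar N\ge c\sum_kM_k$, where $k$ takes $\lfloor\log_2n\rfloor$ values. This gives (i) and (iii). Combining (iii) with the term $k=1$ gives (ii). ■

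### 5.2 *General piecewise convex underestimators*

For polynomials in a fixed dimension, giving up the grid does not improve the order. A function is said to have $m$ convex pieces if it is the minimum of $m$ convex functions with values in $\mathbb R\cup\{+\infty\}$. This covers spatial branching with $m$ leaves, and convex formulations with $\log_2m$ binary variables. By Theorem 4.2(iii), a polynomial with all $T_i\le T$ needs $O_n((T/\sqrt\varepsilon)^n)$ pieces.

THEOREM 5.2 *For every $n$, there is a constant $c_n>0$ with the following property. For each $T\ge4$, there is a polynomial $f$ on $[1,3]^n$ with all $T_i\le T$, such that for $0<\varepsilon\le c_n$ every underestimator with error at most $\varepsilon\operatorname{osc}f$ has at least $c_n(T/\sqrt\varepsilon)^n$ convex pieces.*

*Proof* In this proof, constants may depend on $n$. Let $k=\lfloor T/4\rfloor$, $y=x-2$ and
$$
u(x)=\cos(k\arccos y),\qquad w=(n+2)u^4-u^2,\qquad f(\boldsymbol x)=\sum_iw(x_i).
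$$
Then $\operatorname{osc}f\le C$, and $u$ has at least $k/3$ zeros with $|y|\le1/\sqrt2$. The identities
$$
(1-y^2)u'^2=k^2(1-u^2),\qquad(1-y^2)u''=yu'-k^2u
$$
show that $w\le0$ and $w''\le-k^2$ on an interval of length $c/k$ around each of these zeros. Choose points with spacing $C\sqrt\varepsilon/k$ in these intervals, where $C$ is large. Their $n$-fold product contains at least $c(T/\sqrt\varepsilon)^n$ points.

At each such point, some convex piece is at most $f$. If one piece served two points $\boldsymbol x\ne\boldsymbol x'$, then $f$ would exceed its chord by at most $\varepsilon\operatorname{osc}f$ on the segment between them.

If the points lie in the same intervals in all coordinates, the excess at the midpoint is at least $k^2|\boldsymbol x-\boldsymbol x'|^2/8>\varepsilon\operatorname{osc}f$. Otherwise, the segment contains a point where $|u(x_i)|=1$ for some $i$. There $f\ge2$, while the chord is nonpositive. For small $\varepsilon$, both cases are impossible. ■

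### 5.3 *Some comments on the results*

For polynomials, Theorem 4.3 uses a factor $\sqrt n$ more grid points than Theorem 4.2. A dependence on $\sqrt n$ is unavoidable for separable perturbations. Indeed, let $f=-(x_1\cdots x_n)^2$ on $[1/2,1]^n$. If $f+\sum_i\phi_i$ is convex, then every $\phi_i(x)-x^2$ is convex. With $N$ intervals per variable, the total interpolation error is then at least $n/(16N^2)$ at some point. It remains open whether a compact nonseparable formulation can attain the bounds of Theorem 4.2.

The errors in this paper are relative to the range of $f$, and Theorem 4.3 requires an upper bound on that range. When the range is very large, as in Example 5.5 of [13], the ET and the PTs may give better bounds near the minimum. The absolute constants have not been optimized, and no claim is made about the time needed to solve the relaxed problems.

## 6. Conclusions

Theorems 4.2 and 5.1 determine, up to absolute constants, the worst-case number of grid points needed to underestimate a signomial on a positive box within a small fraction of its range. For each variable, this number is linear in the number of terms containing the variable and logarithmic in the dimension. It does not depend on the degree or the coefficients. Termwise techniques can need exponentially or even unboundedly many more points. Theorem 4.3 removes this loss within the single variable transformation framework, at a cost polynomial in the dimension.
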